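# The Mapping from a Table of Concordance Correlation Coefficients to the Mean Square Errors: A Hidden Symmetry and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two sequences, the concordance correlation coefficient ($CCC$, $\rho_c$) and the mean square error ($MSE$) are related by a many-to-many mapping. We ask how much of this ambiguity survives when $\rho_c$ is known for every pair among $m$ raters of $N\ge3$ items. Some always does, because $\rho_c$ has a nonlinear symmetry: it is unchanged when each sequence is divided by its own mean square. We find all of its symmetries. We then prove that a generic panel of raters is determined by its $CCC$ table, up to these symmetries, if and only if $m>N$ and
$$(m-N)(m-N-1)>4(N-2).$$
At equality the number of solutions is finite and even, and with fewer raters it is infinite. Above the threshold, which is about $N+2\sqrt N$ raters, the table determines every Pearson correlation, and it determines the $MSE$ table up to an explicit two-parameter family. The errors among any three raters then fix all the others.

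**Keywords:** Concordance, Mean Square Error, Identifiability, Möbius Transformations, Rigidity

## 1 Introduction

An agreement study often reports one coefficient for each pair of raters, devices or models. These coefficients are computed from the same sequences, so they constrain one another. The table may therefore say more about a given pair than that pair's own entry does.

### 1.1 Literature survey: $\rho_c$ and $MSE$

For $x,y\in\mathbb R^N$, let $\langle x,y\rangle=\frac1N\sum_tx_ty_t$ and $\|x\|^2=\langle x,x\rangle$. Means, variances and covariances also use the divisor $N$. Lin (1989) defined
$$\rho_c=\frac{2\sigma_{xy}}{\sigma_x^2+\sigma_y^2+(\mu_x-\mu_y)^2}=\rho\,C_b ,$$
where the Pearson correlation $\rho$ measures precision and $C_b$ measures accuracy.

Pandit and Schuller (2019) compared $\rho_c$ with $MSE=\|x-y\|^2$. For a gold standard $y$ and $t=\sqrt{MSE}/\sigma_y$, they showed that $\rho_c$ ranges from $\Upsilon(1-t)$ to $\Upsilon(1+t)$, where $\Upsilon(a)=2a/(1+a^2)$. Later work includes predictors that maximise $\rho_c$ (Bottai et al., 2022) and the robust and spatial variants reviewed by Vallejos (2026). For several raters, Barnhart et al. (2002) combine the pairwise coefficients into one index. We know of no earlier study of what the table itself determines.

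### 1.2 Literature survey: Identifiability from pairwise measurements

The closest statistical precedent is the bound of Ledermann (1937) for splitting a covariance matrix into a diagonal part and a low-rank part. Shapiro (1985) proved generic local uniqueness up to that bound, and Bekker and ten Berge (1997) proved generic global uniqueness strictly below it.

Rigidity theory asks the same question about distances, and we borrow two of its ideas. One is that generic configurations with equal measurements share their stresses (Connelly, 2005). The other is that a mod 2 degree can force a second solution (Hendrickson, 1992; Gortler et al., 2010). Cruickshank et al. (2023) extend rigidity theory to polynomial measurements with affine symmetries.

A $CCC$ table turns out to be an entrywise *quotient* of two low-rank symmetric matrices. For entrywise *products* of low-rank matrices and tensors, there are results on dimension (Friedenberg et al., 2017; Antolini et al., 2025) and sufficient conditions for identifiability (Oneto and Vannieuwenhoven, 2023). These do not cover the quotient.

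## 2 Main contributions and organisation of the paper

Section 3 exhibits the symmetries of $\rho_c$. Section 4 states the main result, which settles generic recovery from the $CCC$ table for every $m$ and every $N\ge3$. Sections 5 and 6 prove local and global uniqueness, by an induction that adds one rater and one item at a time. Section 7 proves that the threshold is sharp. Section 8 gives the exact set of $MSE$ tables compatible with a $CCC$ table above the threshold, and shows that there are no further symmetries. Three auxiliary lemmas are proved in the appendices.

## 3 Symmetries of $\rho_c$, and their effect on $MSE$

All sequences are assumed non-constant. Write $x=\mu_x\mathbf 1+\sigma_xu_x$, where $u_x$ is a unit vector in the $(N-1)$-dimensional space $\mathbf 1^\perp$. Put $z_x=\mu_x+\mathrm i\sigma_x$, and let $d$ be the hyperbolic distance in the upper half-plane. This geometry on means and standard deviations is familiar, up to rescaling, from the Fisher metric of the normal family (Atkinson and Mitchell, 1981).

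Let $\mathcal G$ be the group of maps $(z_x,u_x)\mapsto(\phi(z_x),Ou_x)$, where $\phi$ is a hyperbolic isometry and $O$ is an orthogonal map of $\mathbf 1^\perp$.

**Theorem 1.** *For all $x,y$,*
$$\rho_c=\frac{\langle u_x,u_y\rangle}{\cosh d(z_x,z_y)},\qquad MSE=2\sigma_x\sigma_y(1-\rho_c)\cosh d(z_x,z_y).\tag{1}$$
*The group $\mathcal G$ preserves $\rho_c$ and contains the inversion $x\mapsto x/\|x\|^2$. Each of its elements changes the error according to*
$$MSE(x,y)\ \longmapsto\ \frac{MSE(x,y)}{\|\alpha x+\beta\mathbf 1\|^2\,\|\alpha y+\beta\mathbf 1\|^2}\tag{2}$$
*for some real $(\alpha,\beta)\ne(0,0)$, and every such pair occurs.*

**Proof.** The distance formula for the half-plane reads
$$\cosh d(z_x,z_y)=1+\frac{|z_x-z_y|^2}{2\sigma_x\sigma_y}=\frac{\sigma_x^2+\sigma_y^2+(\mu_x-\mu_y)^2}{2\sigma_x\sigma_y}=\frac1{C_b}.$$
Together with $MSE=\sigma_x^2+\sigma_y^2+(\mu_x-\mu_y)^2-2\sigma_{xy}$, this gives (1), and hence the invariance. Since $\|x\|^2=|z_x|^2$, the inversion fixes $u_x$ and acts on $z_x$ by the isometry $z\mapsto z/|z|^2$.

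Every isometry is a real Möbius map $z\mapsto(az+b)/(\alpha z+\beta)$ with $a\beta-b\alpha=1$, possibly followed by $\mu\mapsto-\mu$. It divides $\sigma_x$ by $|\alpha z_x+\beta|^2=\|\alpha x+\beta\mathbf 1\|^2$. Now (2) follows from (1). ∎

**Remark.** The sequences $(1,2,3)$ and $(2,2,5)$ have $\rho_c=6/11$. Inverting them and multiplying both by $154$ gives $(33,66,99)$ and $(28,28,70)$. The two raters have been rescaled by different factors, $33$ and $14$, and still $\rho_c=6/11$.

## 4 Recovery of the panel, given the $CCC$ table

A *panel* is a list of sequences $x_1,\dots,x_m\in\mathbb R^N$, and its *table* is $C_{ij}=\rho_c(x_i,x_j)$. Two panels are *equivalent* if an element of $\mathcal G$ carries one to the other. We study the following problem.

*Given the length $N$ and the table $C$, how many inequivalent panels could have produced it?*

**Theorem 2.** *Let $m\ge N\ge3$ and*
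$$\Delta=\binom{m-N}{2}-2(N-2).$$
*For Lebesgue-almost every panel, the number of equivalence classes of panels with the same table is*

1. *one, if $\Delta>0$;*
2. *finite and even, and hence at least two, if $\Delta=0$;*
3. *infinite, if $\Delta<0$.*

*The number is also infinite if $2\le m<N$.*

**Remark.**

- The competing panels are arbitrary. Only the true panel must avoid a null set.
- The least number of raters that gives uniqueness is as follows.

| Items $N$ | 3 | 4 | 5 | 6 | 7 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|---|---|
| Raters $m$ | 6 | 8 | 10 | 11 | 13 | 17 | 121 | 1064 |

- The first cases with $\Delta=0$ are $(N,m)=(5,9)$ and $(7,12)$.

### 4.1 Reformulation as a quotient of matrices

The symbols $\circ$ and $/$ denote entrywise operations, and $X\bullet Y=\sum_{i,j}X_{ij}Y_{ij}$. By (1),
$$C=R/B,\qquad R_{ij}=\langle u_i,u_j\rangle,\qquad B_{ij}=\cosh d(z_i,z_j).$$
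Configurations with equal distances are congruent, both on the sphere and in the hyperbolic plane. Equivalence classes of panels therefore correspond exactly to pairs $(R,B)$.

The matrix $R$ has rank at most $N-1$. The matrix $B$ has rank at most 3, because $B_{ij}=p_i^\top p_j$ with
$$p_i=\frac1{2\sigma_i}\Big(\|x_i\|^2+1,\ \ \mathrm i\big(\|x_i\|^2-1\big),\ \ 2\mathrm i\mu_i\Big)^{\!\top}.\tag{3}$$

In Sections 5 and 6 we keep only these rank conditions. Fix $s\ge4$. For $k\ge1$, put
$$n=k+s,\qquad c_k=\binom{s-1}{2}-2(k-1).$$
Let $\mathcal V_k$ be the variety of pairs $(R,B)$ of symmetric $n\times n$ matrices without zero entries, of ranks $k$ and 3, with all $B_{ii}=1$. It is smooth and irreducible, of dimension
$$\binom{n+1}2-\binom{s+1}2+(2n-3)=\binom{n+1}2-c_k .$$
Put $F(R,B)=R/B$. A panel with $\Delta\ge0$ corresponds to $k=N-1$ and $s=m-N+1\ge4$, and then $c_k=\Delta$.

We allow coordinates in any algebraically closed field of characteristic zero. A point of a variety is *generic over $K$* if it satisfies no polynomial equations over $K$ beyond those of the variety. By default $K=\mathbb Q$. The properties proved below are constructible over $\mathbb Q$, so it suffices to verify each at one generic point.

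For almost every panel and almost every real diagonal matrix $D$, the pair $(DRD,B)$ is generic in $\mathcal V_k$. Indeed, $DRD$ is the Gram matrix of arbitrary vectors of $\mathbb R^k$, and the vectors (3) are Zariski dense in the complex sphere $p^\top p=1$. Each of the countably many additional equations thus holds only on a null set.

## 5 Why recovery is locally unique for $\Delta\ge0$

### 5.1 Stresses

Let $X$ be symmetric without zero entries. A symmetric matrix $\eta$ is a *stress of $X$* if the ordinary matrix product $X(\eta/X)$ is zero. Similar equations occur in likelihood estimation under rank constraints (Draisma and Rodriguez, 2014).

The diagonal of this product shows that $\eta$ has zero row sums. The condition is unchanged by $X\mapsto DXD$ for invertible diagonal $D$. The tangent vectors at $X$ to the symmetric matrices of the same rank are $\dot X=YX+XY^\top$. Hence $\eta$ is a stress exactly when
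$$\eta\bullet(\dot X/X)=0\quad\text{for all such }\dot X.\tag{4}$$
For any derivation $\partial$ of the field, $\partial X$ is such a tangent vector.

For $(R,B)\in\mathcal V_k$ and $C=R/B$, let $\mathcal S$ be the space of common stresses of $R$ and $B$. Since $\dot C/C=\dot R/R-\dot B/B$, we have
$$\eta\in\mathcal S\iff\eta/C\text{ annihilates the image of }dF.\tag{5}$$
The restriction $B_{ii}=1$ loses nothing here, because a stress of $R$ has zero row sums and so annihilates diagonal rescalings of $B$. Thus $F$ is an immersion at $(R,B)$ if and only if $\dim\mathcal S=c_k$.

### 5.2 Adding one rater and one item

We use the algebraically closed field of complex Puiseux series in $\epsilon$. If $f$ has leading term $\beta\epsilon^v$, put $|f|=e^{-v}$. For vectors and matrices, use the maximum over entries. We call $f$ *bounded* if $|f|\le1$, and then write $\bar f$ for its constant term, or *reduction*. An injective linear map with complex coefficients preserves $|\cdot|$.

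Let $(R,B)$ be a generic complex point of $\mathcal V_k$, and write $B=PP^\top$, where $P$ has rows $p_1^\top,\dots,p_n^\top$. For $B'$ of rank 3 near $B$, we choose the factor $P'$ as a power series in $B'-B$. Explicitly, with $I=\{1,2,3\}$, take
$$P'_I=P_I\big(P_I^{-1}B'_{II}P_I^{-\top}\big)^{1/2},\qquad P'=B'_{\cdot I}(P'_I)^{-\top}.$$

Let $g\in\mathbb C^n$ and $p\in\mathbb C^3$, with $p^\top p=1$, be jointly generic over $\mathbb Q(R,P)$. Put $b=Pp$ and $r=g\circ b$, and define
$$\hat R=\begin{pmatrix}R+\epsilon rr^\top&r\\r^\top&1/\epsilon\end{pmatrix},\qquad \hat B=\begin{pmatrix}B&b\\b^\top&1\end{pmatrix}.\tag{6}$$
Taking a Schur complement reverses this construction. So $(R,B,p,g,\epsilon)$ serve as local coordinates on $\mathcal V_{k+1}$, and $(\hat R,\hat B)$ is a generic point of it. Its image is
$$\hat C=\begin{pmatrix}C+\epsilon\,\Phi(B,p)&g\\g^\top&1/\epsilon\end{pmatrix},\qquad\Phi(B,p)=(rr^\top)/B.\tag{7}$$
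For $\eta\in\mathcal S$, define the symmetric $3\times3$ matrix
$$M_g(\eta)=P^\top D_g(\eta/R)D_gP,\qquad D_g=\operatorname{diag}(g).$$
It satisfies
$$(\eta/C)\bullet\Phi(B,p)=p^\top M_g(\eta)\,p.\tag{8}$$

**Lemma 3.** *Suppose that $F$ is an immersion at $(R,B)$ and that $c_k\ge2$.*

*(a) Let $\mathcal T\subseteq\mathcal S$ be a subspace of dimension at least 2, defined over $\mathbb Q(R,P)$. Then $\eta\mapsto M_g(\eta)p$ maps $\mathcal T$ onto $\mathbb C^3/\mathbb Cp$.*

*(b) The map $J(\xi,\zeta)=dF(\xi)+d_p\Phi(\zeta)$ is injective, where $\xi$ is tangent to $\mathcal V_k$ and $\zeta^\top p=0$. Moreover, $F$ is an immersion at $(\hat R,\hat B)$.*

*(c) If $\eta\in\mathcal S$ and $p$ is an eigenvector of $M_g(\eta)$, then $\hat R$ and $\hat B$ have a common stress*
$$\hat\eta=\begin{pmatrix}\eta&0\\0&0\end{pmatrix}+O(\epsilon).$$

**Proof.** (a) Take independent $\eta_1,\eta_2\in\mathcal T$ defined over $\mathbb Q(R,P)$, and put $\Omega_l=\eta_l/R$. Use $(r,p)$ as variables, so that $g_j=r_j/(p_j^\top p)$. Then $\det\big(M_g(\eta_1)p,\,M_g(\eta_2)p,\,p\big)$ equals
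$$\sum_{i<j}r_ir_j\big[(\Omega_1r)_i(\Omega_2r)_j-(\Omega_1r)_j(\Omega_2r)_i\big]\frac{\det(p_i,p_j,p)}{(p_i^\top p)(p_j^\top p)}.$$
Suppose that this vanishes. By genericity and homogeneity in $p$, it vanishes identically. Multiply by $(p_i^\top p)(p_j^\top p)$ and let $p\to p_i\times p_j$. Any three rows of $P$ are independent, so only the $(i,j)$ term survives. Its determinant tends to $1-B_{ij}^2\neq0$.

Every bracket therefore vanishes, so $\Omega_1r$ and $\Omega_2r$ are parallel for every $r$. The quadratic forms $Q_l=r^\top\Omega_lr$ then satisfy $Q_1\nabla Q_2=Q_2\nabla Q_1$. Hence $Q_2/Q_1$ is constant, contrary to independence.

(b) Suppose $J(\xi,\zeta)=0$. By (5) and (8), $\zeta^\top M_g(\eta)p=0$ for all $\eta\in\mathcal S$. Part (a) gives $\zeta=0$, and then $\xi=0$.

The derivative of the upper-left block of (7) in the direction $(\xi,\zeta/\epsilon)$ is a linear map $J_\epsilon=J+O(\epsilon)$, which is also injective. The last column of (7) records $g$ and $\epsilon$. So $F$ is an immersion at $(\hat R,\hat B)$.

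(c) By (5) and (8), $\eta/C$ annihilates the image of $J$. Since $J$ has full column rank, some $\omega=\eta/C+O(\epsilon)$ annihilates the image of $J_\epsilon$. We can border $\omega$ with a last row and column so that it also annihilates the derivatives in $g$ and $\epsilon$. Entrywise multiplication by $\hat C$ then gives a common stress $\hat\eta$ with upper-left block $\eta+O(\epsilon)$.

Let $\Omega$ and $w$ be the upper-left and upper-right blocks of $\hat\eta/\hat R$. The stress equation gives $w=-\epsilon\Omega r$, so $\hat\eta_{j,n+1}=r_jw_j=O(\epsilon)$. The corner entry is minus the sum of these entries. ∎

### 5.3 The local result

**Theorem 4.** *The following hold at a generic point of $\mathcal V_k$.*

*(a) If $c_k\ge0$, then $F$ is an immersion.*

*(b) If $c_k\ge1$, then no nonzero form $\sum_{i<j}v_{ij}\eta_{ij}$ with rational coefficients vanishes on $\mathcal S$.*

*(c) If $c_k\ge3$ and $s\ge5$, then the forms $\eta_{11},\eta_{12},\eta_{13}$ are independent on $\mathcal S$.*

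**Proof.** We use induction on $k$, with $s$ fixed.

For $k=1$, every symmetric matrix with zero row sums is a stress of $R$. Hence
$$\mathcal S=\{B\circ\Psi:\ \Psi=\Psi^\top,\ \Psi P=0\}.\tag{9}$$
Since $\dim\ker P^\top=s-2$, this space has dimension $\binom{s-1}2=c_1$, which proves (a).

For (b), take generic vectors $y_1,\dots,y_n\in\mathbb C^3$ with sum zero. Write $y_i=\gamma_ip_i$ with $p_i^\top p_i=1$. Then $P$ is generic, and $\Psi=\gamma\gamma^\top$ gives the stress $\eta_{ij}=y_i^\top y_j$. A form vanishing on $\mathcal S$ therefore gives $\sum_{i<j}v_{ij}y_i^\top y_j=0$ whenever $\sum y_i=0$. Taking $y_i=-y_j=e_1$ and all other vectors zero shows that $v_{ij}=0$.

For (c), the first row of $\Psi$ ranges over $\ker P^\top$. Its first three entries are free, since $p_4,p_5,p_6$ span $\mathbb C^3$.

Now pass from $k$ to $k+1$, noting that $c_{k+1}=c_k-2$. Part (a) is Lemma 3(b). For the other parts, we observe that any $t\le c_{k+1}$ rational forms that are independent on $\mathcal S$ remain independent on
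$$\mathcal S'=\{\eta\in\mathcal S:M_g(\eta)p\in\mathbb Cp\}.$$
Indeed, their common kernel $\mathcal T$ has dimension at least 2, so $\mathcal T+\mathcal S'=\mathcal S$ by Lemma 3(a).

Lifting $\mathcal S'$ by Lemma 3(c) now proves (c). For (b), relabel the indices so that the given form $\ell$ has a nonzero restriction $\ell_0$ to the first $n$ indices. By induction and the observation, some $\eta\in\mathcal S'$ has $\ell_0(\eta)\ne0$. Then $\ell(\hat\eta)=\ell_0(\eta)+O(\epsilon)\neq0$. ∎

## 6 Why one spare coefficient makes recovery unique

A *factorisation of order $k$* of $C$ is a pair $(R',B')$ of symmetric matrices without zero entries, of ranks at most $k$ and 3, with $C=R'/B'$. Its *rescalings* are the pairs $(DR'D,DB'D)$ with $D$ invertible and diagonal.

We shall let $\epsilon\to0$ in (7) and apply induction. The difficulty is that a competing factorisation might diverge, or might fail to drop in rank. A well-chosen stress rules out both possibilities. We need three lemmas, which are proved in the appendices.

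**Lemma 5.** *Let $(R,B)\in\mathcal V_k$ be complex and generic, with $c_k\ge3$. There are $\eta\in\mathcal S$, $g\in\mathbb C^n$ and $p$ with $p^\top p=1$ such that:*

- *each of the pairs $(\eta,g)$ and $(g,p)$ is generic over $\mathbb Q(R,P)$;*
- *$M_g(\eta)$ has three distinct eigenvalues, and $p$ is one of its eigenvectors.*

**Lemma 6** (Ax, 1971; Rosenlicht, 1976). *Let $K\subseteq\mathbb C$ be algebraically closed, let $a_1,\dots,a_t\in K$ be linearly independent over $\mathbb Q$, and let $f_1,\dots,f_t\in\mathbb C\setminus\{0\}$. If $\sum_la_l\,\partial f_l/f_l=0$ for every derivation $\partial$ of $\mathbb C$ that vanishes on $K$, then all $f_l$ lie in $K$.*

**Lemma 7.** *Let $(R,B)\in\mathcal V_k$ be complex and generic, with $c_k\ge1$, and let $\eta$ be generic in $\mathcal S$ over $\mathbb Q(R,B)$. If $\eta$ is a stress of a complex matrix $X$ of rank $q$, then $\ker(\eta/X)$ is the column space of $X$, and any $q$ rows of $X$ are independent.*

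We also use the following fact. If a complex symmetric matrix has distinct eigenvalues, then its eigenvectors form an orthogonal basis, so each of them satisfies $p^\top p\ne0$.

**Theorem 8.** *If $c_k\ge1$ and $(R,B)\in\mathcal V_k$ is generic, then every factorisation of order $k$ of $R/B$ is a rescaling of $(R,B)$.*

**Proof.** For $k=1$, any two symmetric rank-one matrices without zero entries differ by a diagonal rescaling, which proves the claim.

Assume the claim for $k$, and let $c_{k+1}\ge1$, so that $c_k\ge3$. Choose $(\eta,g,p)$ by Lemma 5, form (6), and lift $\eta$ to $\hat\eta$ by Lemma 3(c). Let $K$ be the algebraic closure of $\mathbb Q(R,P,\eta)$ in $\mathbb C$. The entries of $g$ are algebraically independent over $K$. The entries $\eta_{ij}$ with $i<j$ are linearly independent over $\mathbb Q$, by Theorem 4(b).

Let $(\hat R',\hat B')$ be any factorisation of order $k+1$ of $\hat C$ over the Puiseux field. Rescale it so that $\hat B'$ has unit diagonal.

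*Step 1: the competitor has the same stress.* Since $F$ is an immersion at the generic point $(\hat R,\hat B)$, the entries of $\hat C$ have transcendence degree $\dim\mathcal V_{k+1}$. Those of $(\hat R',\hat B')$ have at least this degree. This pair lies in the closure of $\mathcal V_{k+1}$, so it is itself generic in $\mathcal V_{k+1}$.

At both points, the image of $dF$ is therefore the tangent space at $\hat C$ to the closure of $F(\mathcal V_{k+1})$. By (5), $\hat\eta$ is a stress of both $\hat R'$ and $\hat B'$.

*Step 2: its upper-left blocks converge.* Call these blocks $A$ and $B'$, and let $\beta_{ij}\epsilon^{v_{ij}}$ be the leading term of $B'_{ij}$. Apply (4) to $\hat B'$ with the derivation $\epsilon\,d/d\epsilon$. All logarithmic derivatives are bounded, and the last row of $\hat\eta$ is $O(\epsilon)$. Taking constant terms gives $\sum_{i<j\le n}\eta_{ij}v_{ij}=0$. Hence all $v_{ij}=0$.

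Next, apply to the coefficients of the series a derivation $\partial$ of $\mathbb C$ that vanishes on $K$. In the same way, $\sum_{i<j\le n}\eta_{ij}\,\partial\beta_{ij}/\beta_{ij}=0$. By Lemma 6, all $\beta_{ij}$ lie in $K$.

Thus $B'$ and $A$ are bounded, and the reductions $\bar B'$ and $\bar A=C\circ\bar B'$ have nonzero entries in $K$.

*Step 3: the reductions have the stress $\eta$.* Rescale the last index so that the upper-right block $b'$ of $\hat B'$ has $|b'|=1$. With $r'=g\circ b'$, equation (7) lets us write
$$\hat R'=\begin{pmatrix}A&r'\\r'^\top&r_0\end{pmatrix},\qquad\hat B'=\begin{pmatrix}B'&b'\\b'^\top&\epsilon r_0\end{pmatrix},$$
$$\hat\eta/\hat R'=\begin{pmatrix}W&w\\w^\top&w_0\end{pmatrix},\qquad\hat\eta/\hat B'=\begin{pmatrix}Z&g\circ w\\(g\circ w)^\top&w_0/\epsilon\end{pmatrix}.$$
The matrices $W$ and $Z$ are bounded. Their reductions $\bar W=\eta/\bar A$ and $\bar Z=\eta/\bar B'$ have entries in $K$. The stress equations include
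$$AW=-r'w^\top,\qquad B'Z=-b'(g\circ w)^\top,\tag{10}$$
$$Wr'=-r_0w,\qquad Zb'=-\epsilon r_0\,(g\circ w),\tag{11}$$
$$B'(g\circ w)=-(w_0/\epsilon)\,b'.\tag{12}$$

By (10), $w$ is bounded. Suppose that $\bar w_j\ne0$ for some $j$, and choose $i$ with $\bar b'_i\ne0$. Then $i\ne j$, because $r'_jw_j=\hat\eta_{j,n+1}=O(\epsilon)$. But (10) gives
$$g_i/g_j=(\bar A\bar W)_{ij}\big/(\bar B'\bar Z)_{ij}\in K,$$
which is impossible. So $\bar w=0$. By (10), $\eta$ is a stress of both $\bar A$ and $\bar B'$.

*Step 4: the rank drops.* Suppose that $r_0$ is bounded. Then (11) gives $\bar W\bar r'=0$ and $\bar Z\bar b'=0$. By Lemma 7, $\bar r'$ lies in the column space of $\bar A$, which has dimension at most $k+1$, and $\bar b'$ lies in the column space of $\bar B'$.

Let $t$ be the number of zero entries of the nonzero vector $\bar b'$. By the last assertion of Lemma 7, $\bar b'$ lies in a subspace of dimension at most $3-t$. All these spaces are defined over $K$. For the $n-t$ remaining indices we have $g_j=\bar r'_j/\bar b'_j$, and these ratios ignore a common scaling of the two vectors. Counting transcendence degrees over $K$ gives
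$$n-t\le(k+1)+(3-t)-1 .$$
This says that $s\le3$, a contradiction.

Hence $|r_0|>1$. The Schur complement $R'=A-r'r'^\top/r_0$ has rank at most $k$ and reduction $\bar A$. So $(\bar A,\bar B')$ is a factorisation of order $k$ of $C$. By induction, after rescaling by signs,
$$\bar R'=R,\qquad\bar B'=B.$$

*Step 5: the added rater converges to an eigenvector.* Write $B'=P'P'^\top$ with $\bar P'=P$, as in Section 5.2. Both $B'$ and $\hat B'$ have rank 3. Hence $b'=P'p'$ and $\epsilon r_0=p'^\top p'$ for some $p'$ with $|p'|=1$.

By (11) and (12), the vector $P'^\top D_gWD_gP'\,p'$ is a multiple of $p'$. So $\bar p'$ is an eigenvector of $M=M_g(\eta)$, and therefore $\bar p'^\top\bar p'\ne0$. Rescale the last index once more to make $p'^\top p'=1$. This leaves $R'$ unchanged and keeps $|p'|=1$.

The competitor now has the form (6), with $(R',B',p')$ in place of $(R,B,p)$. Equation (7) becomes
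$$F(R',B')-F(R,B)+\epsilon\big[\Phi(B',p')-\Phi(B,p)\big]=0.\tag{13}$$

*Step 6: the two factorisations coincide.* Put $\delta=|(R'-R,B'-B)|<1$. Since $\mathcal V_k$ is smooth, this difference equals $\xi+O(\delta^2)$ for a tangent vector $\xi$, with Puiseux coefficients, of size $\delta$. The first difference in (13) is $dF(\xi)+O(\delta^2)$, which has size $\delta$. Thus $\delta\le|\epsilon|$.

Pair (13) with $\eta/C$, divide by $\epsilon$ and take constant terms. By (5) and (8),
$$\bar p'^\top M\bar p'=p^\top Mp .$$
The two eigenvectors thus have the same eigenvalue, so $\bar p'=\pm p$. Changing the sign of the last index if necessary, we have $\delta'=|p'-p|<1$.

Write $p'-p=\zeta+O(\delta'^2)$, with $\zeta^\top p=0$ and $|\zeta|=\delta'$. Expanding (13) gives
$$|J(\xi,\epsilon\zeta)|\le\max\big(\delta^2,\ |\epsilon|\delta,\ |\epsilon|\delta'^2\big).$$
By Lemma 3(b), the left side equals $\max(\delta,|\epsilon|\delta')$. This forces $\delta=\delta'=0$. ∎

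**Proof of Theorem 2 for $\Delta>0$.** Choose $D$ so that $(DRD,B)$ is generic. If a second panel, with matrices $(R',B')$, has the same table, then $(DR'D,B')$ is a factorisation of order $N-1$ of $DCD$. By Theorem 8, $B'=EBE$ for a diagonal matrix $E$. Both $B$ and $B'$ have unit diagonal and positive entries, so $E=\pm I$. Hence $B'=B$ and $R'=R$. ∎

## 7 Why recovery fails for $\Delta\le0$

**Proof of the remaining cases of Theorem 2.** If $2\le m<N$, then $R$ is almost always positive definite. After any small movement of the points $z_i$, the matrix $R'=C\circ B'$ is still a correlation matrix, and it is realisable in $\mathbf 1^\perp$. This gives infinitely many classes.

Let $m\ge N$. Let $\mathcal M$ be the set of pairs $(R,B)$ arising from real panels, and regard $F$ as a map from $\mathcal M$ to $\mathbb R^{\binom m2}$. The pairs of ranks $N-1$ and 3 form a manifold $\mathcal M^\circ$ of dimension $\binom m2-\Delta$.

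If $\Delta<0$, this exceeds the dimension of the target. The rank of $dF$ is locally constant near almost every point. By the constant rank theorem, the fibre through such a point has positive dimension.

Now let $\Delta=0$. Lowering the rank of $R$ costs at least $m-N+2\ge2$ dimensions. Lowering the rank of $B$ places the $z_i$ on one geodesic, which costs $m-2\ge2$ dimensions. So the closure of $F(\mathcal M\setminus\mathcal M^\circ)$ is a semialgebraic set of codimension at least 2. The same is true of the set of tables whose nonzero entries form a disconnected graph. The complement $U$ of these two closed sets is open and connected.

The map $F:F^{-1}(U)\to U$ is proper. To see this, note that over a compact subset of $U$, each table has a spanning tree whose entries have absolute value at least some fixed $\tau>0$. Along that tree, $\cosh d(z_i,z_j)\le1/\tau$. All distances $d(z_i,z_j)$ are therefore bounded, and up to isometry the configurations range over a compact set.

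A proper smooth map between manifolds of equal dimension, with connected target, has a mod 2 degree. Here the degree is zero, because a table with an entry greater than 1 has no preimage. Every regular value in $U$ thus has a finite, even number of preimages.

By Theorem 4(a), $F$ is a local diffeomorphism at almost every point of $\mathcal M^\circ$. Together with Sard's theorem, this shows that the table of almost every panel is a regular value in $U$. ∎

## 8 Exact range of $MSE$, given the $CCC$ table

Write $MSE_{ij}=\|x_i-x_j\|^2$ and $d_{ij}=d(z_i,z_j)$. We regard $x_1$ as the gold standard.

**Theorem 9.** *Let $m\ge N\ge3$ and $\Delta>0$. For almost every panel, the following hold.*

*(a) The table determines $\rho$ and $C_b$ for every pair. The $MSE$ tables compatible with it are exactly those obtained from the true one by (2).*

*(b) For distinct $i,j\ne1$, the compatible values of $MSE_{1i}/MSE_{1j}$ fill exactly the interval*
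$$\big[\kappa e^{-d_{ij}},\ \kappa e^{d_{ij}}\big],\qquad\kappa=\frac{(1-C_{1i})B_{1i}}{(1-C_{1j})B_{1j}}.$$
*This remains true if the sequence $x_1$ is known in full.*

*(c) The table, together with the three errors among any three raters, determines every $MSE_{ij}$.*

**Proof.** Part (a) follows from Theorems 1 and 2, since $\rho=R_{ij}$ and $C_b=1/B_{ij}$.

(b) By (1), the ratio equals $\kappa\sigma_i/\sigma_j$. We always have $|\log(\sigma_i/\sigma_j)|\le d_{ij}$, with equality when $z_i$ and $z_j$ lie on a vertical line. An orientation-preserving isometry can place them on such a line in either order. These isometries form a connected group, so all intermediate values occur. A further map $z\mapsto az+b$ with $a>0$ restores $z_1$, and hence $x_1$, without changing the ratio.

(c) Let $I$ be the set of the three raters. By (1), their three errors determine the three pairwise products of their standard deviations, and hence these standard deviations. By (3), $1/\sigma_i$ is a linear function of $p_i$. So the vector $(1/\sigma_i)_i$ lies in the column space of $B$, and
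$$(1/\sigma_i)_{i\le m}=B_{\cdot I}\,B_{II}^{-1}\,(1/\sigma_l)_{l\in I}.$$
Equation (1) now gives every error. ∎

**Remark.**

- The table decides which of two predictions has the smaller $MSE$ exactly when $|\log\kappa|>d_{ij}$. Otherwise no number of additional raters can decide it.
- The ambiguity for $\Delta\le0$ affects the errors themselves. For $m\ge7$, a generic table determines all the ratios $MSE_{ij}MSE_{hl}/(MSE_{ih}MSE_{jl})$, over distinct indices, only if it determines $B$. Indeed, equality of these ratios gives $B'_{ij}=t_it_jB_{ij}$ for $i\ne j$, with all $t_i>0$. A vanishing $4\times4$ minor that meets the diagonal only at $(i,i)$ then gives $t_i=1$.
- The proofs use only the pair $(R,B)$. For longer sequences that are known to be affine read-outs of $k\ge2$ shared features, the results hold with $N$ replaced by $k+1$.

**Corollary 10.** *For $N\ge3$, every map $f$ from the non-constant sequences to themselves that preserves $\rho_c$ belongs to $\mathcal G$.*

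**Proof.** By Theorem 2 and Fubini's theorem, there is a panel $X$, with $R$ and $B$ of maximal rank, such that for almost every $y$ the panel $(X,y)$ is determined up to equivalence by its table. On $(X,y)$, the map $f$ agrees with an element of $\mathcal G$. That element is fixed by its action on $X$, so it does not depend on $y$.

After composing with its inverse, we have $f(y)=y$ almost everywhere. For any $x$, it follows that $\rho_c(f(x),y)=\rho_c(x,y)$ on a dense set of $y$. Letting $y\to x$ gives $\rho_c(f(x),x)=1$, that is, $f(x)=x$. ∎

## 9 Concluding remarks

A single value of $\rho_c$ merges precision with accuracy. A generic table of such values separates them again, exactly when $m>N$ and $(m-N)(m-N-1)>4(N-2)$. Beyond this threshold, the only remaining ambiguity in the mean square errors is the family (2), which comes from the Möbius symmetry of $\rho_c$.

These results concern exact tables and generic panels. We have not given an efficient reconstruction algorithm or a bound on sensitivity to rounding. We have also not determined the number of solutions at $\Delta=0$ beyond its parity.

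## Appendix A. Proof of Lemma 5

Call a space of symmetric $3\times3$ matrices *good* if it contains matrices $M,M_1,M_2$ such that $M$ has distinct eigenvalues and $\det(M_1p,M_2p,p)\ne0$ for some eigenvector $p$ of $M$. This is an open condition on $(M,M_1,M_2)$.

It suffices to find one $g$ for which $M_g(\mathcal S)$ is good. To see this, consider the variety of triples $(\eta,g,p)$ with $p^\top p=1$ and $M_g(\eta)p\in\mathbb Cp$. The last condition consists locally of two equations. At the triple supplied by goodness, their derivative in $p$ is invertible, because the eigenvalue is simple. Their derivative in $\eta$ is surjective, because of the determinant condition.

The variety is therefore smooth there, and both projections, to $(\eta,g)$ and to $(g,p)$, are submersions. Take a point of the component through this triple that is generic over the algebraic closure of $\mathbb Q(R,P)$. It has all the required properties.

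*Case $s\ge5$.* By Theorem 4(c), there are $\eta_1,\eta_2,\eta_3\in\mathcal S$ such that the first three entries of the first row of $\eta_l/R$ form the vector $e_l$. Take $g=(1,t,t,0,\dots,0)$ and let $t\to0$. Then
$$M_g(\eta_1)\to p_1p_1^\top,\qquad t^{-1}M_g(\eta_l)\to p_1p_l^\top+p_lp_1^\top\quad(l=2,3).$$
These limits span the space of matrices $p_1y^\top+yp_1^\top$ with $y\in\mathbb C^3$.

Choose $y_0$ with $y_0^\top y_0=1$ and $y_0^\top p_1=0$. The corresponding matrix has eigenvalues $1,-1,0$, and $p=p_1+y_0$ is an eigenvector. The map
$$y\mapsto(p_1y^\top+yp_1^\top)p=y+(p^\top y)p_1$$
has determinant 2. So the limit space is good, and so is $M_g(\mathcal S)$ for small $t\ne0$.

*Case $s=4$.* Here $c_k\ge3$ forces $k=1$ and $n=5$. Write $R=aa^\top$. By (9), $M_g(\mathcal S)$ is spanned by the matrices $G_\gamma^2$, where
$$G_\gamma=\sum_i(g_i/a_i)\,\gamma_i\,p_ip_i^\top,\qquad\gamma\in\ker P^\top .$$
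The numbers $a_i$ and the lengths of the $p_i$ can be absorbed into $g$. The kernel varies continuously among matrices $P$ of rank 3. So one example of rank 3 suffices, since every neighbourhood of it contains generic matrices. Take
$$p_1=p_4=(1,1,1)^\top,\quad p_2=e_1,\quad p_3=e_2,\quad p_5=e_1+e_2,\quad g/a=(1,1,2,0,0).$$
The kernel vectors $(1,0,0,-1,0)$ and $(0,1,1,0,-1)$ give $G=p_1p_1^\top$ and $H=\operatorname{diag}(1,2,0)$. The matrix $M=H^2$ has distinct eigenvalues and the eigenvector $p=e_3$. Finally, the vectors
$$G^2p=(3,3,3)^\top,\qquad(GH+HG)p=(1,2,0)^\top,\qquad p=(0,0,1)^\top$$
are independent. ∎

## Appendix B. Proofs of Lemmas 6 and 7

**Lemma 6.** We recall the standard argument. Suppose that $f_1\notin K$, and extend $f_1$ to a transcendence basis of $\mathbb C$ over $K$. Let $K'$ be the algebraic closure of the field generated over $K$ by the other basis elements. Then $K'(f_1,\dots,f_t)$ is the function field of a smooth projective curve over $K'$, on which $\sum a_l\,df_l/f_l=0$. The residue at a zero of $f_1$ is a nontrivial integer relation among the $a_l$, a contradiction. ∎

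**Lemma 7.** Let $K_0$ be the algebraic closure of $\mathbb Q(\eta)$. For $Y=R$ or $Y=B$, put $f_{ij}=Y_{ij}^2/(Y_{ii}Y_{jj})$. Since $\eta$ has zero row sums, (4) gives
$$\sum_{i<j}\eta_{ij}\,\partial f_{ij}/f_{ij}=0$$
for every derivation $\partial$. By Theorem 4(b) and Lemma 6, all these $f_{ij}$ lie in $K_0$.

Together with the $n$ diagonal entries of $R$, they determine $(R,B)$ up to signs. They therefore generate a subfield of $\mathbb Q(R,B)$ of transcendence degree at least $\binom n2-c_k$. Over this subfield, $\eta$ has transcendence degree at least $c_k$. So $K_0$ has transcendence degree at least $\binom n2$.

Now rescale $X$ by a generic diagonal matrix, which does not affect the assertions. The pair $(X,\eta/X)$ then has transcendence degree at least $\binom n2+n=\binom{n+1}2$. It lies in the variety of symmetric pairs
$$\{(X,\Omega):\ \operatorname{rank}X=q,\ X\Omega=0\}.$$
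This variety is a vector bundle of rank $\binom{n-q+1}2$ over the symmetric matrices of rank $q$. It is thus irreducible of dimension $\binom{n+1}2$, and our pair is generic in it. At a generic point, $\Omega$ has rank $n-q$ and any $q$ rows of $X$ are independent. ∎
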